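# The Price of Anarchy for Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish routing is usually judged by the total latency of the users, whose worst case is governed by the link-cost functions and not by the topology. Scherrer, Perrig and Schmid proposed to judge it also by the cost to network operators, the unweighted sum of all link costs, and analyzed two families of examples. We study this cost on arbitrary undirected networks with free path choice and find that the roles are reversed. The governing parameter is the size $b$ of the largest bond (minimal cut) that separates an origin from its destination.

If the cut condition suffices for routing multiflows in the network and end-hosts observe only latencies, the worst-case Price of Anarchy is exactly $b$, for linear costs as well as for arbitrary continuous non-decreasing costs. Conversely, the cut condition suffices whenever affine and polynomial costs have the same worst case on every minor. For all networks, we give an exact formula for affine costs under latency-only information. For polynomials of a fixed degree with non-negative coefficients, the Price of Anarchy is bounded on a family of networks if and only if $b$ is bounded, under latency-only and perfect information alike. Without a degree bound, perfect information makes it infinite on every network that offers a choice of paths.

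## 1 Introduction

When end-hosts choose their own paths, the resulting traffic distribution is rarely the one that a planner would choose. The standard way to measure the loss is the *Price of Anarchy* [13] in the Wardrop model [23], with total latency as the objective. For this objective, the worst case is determined by the class of link-cost functions, and under mild assumptions parallel links already attain it [18].

Scherrer, Perrig and Schmid [20] added the perspective of the *network operators*, whose cost is the sum of the link costs, not weighted by traffic. They also distinguished end-hosts that only measure latencies from end-hosts that know the cost functions and the loads. They analyzed one family of parallel-link instances and one family of ladder instances, and left the general role of the topology open. This paper addresses the two resulting questions:

- ***Impact of topology:*** Which property of a network determines how much selfish routing can cost its operators?
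- ***Impact of information:*** Which guarantees survive if operators disclose the network state?

### 1.1 Practical Motivation

Path-aware architectures such as SCION [2] hand path selection to the end-hosts. Operators who consider such an architecture know their topology. They know much less about future traffic matrices and about the behavior of their links under load. A useful guarantee should therefore depend on the topology alone. No such guarantee exists for total latency, even on two parallel links. We show that it does exist for the operator cost, as long as end-hosts see only latencies.

### 1.2 Our Contributions

We consider undirected networks in which all simple paths are available, and we take the worst case over all demands (§2). Let $b$ be the size of the largest bond that separates an origin-destination pair. Polynomials have non-negative coefficients throughout.

1. **An exact value (§3).** On every *cut-sufficient* network, that is, every network with a multicommodity max-flow min-cut theorem, the operators' Price of Anarchy under latency-only information is exactly $b$. This holds for linear costs and for arbitrary continuous non-decreasing costs.
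2. **All networks (§4).** Under latency-only information, we give an exact combinatorial formula for affine costs. Under either degree of information, the Price of Anarchy for polynomials of degree at most $p$ lies between $b$ and $(2(p+1)b)^{2bp}$, whatever the size of the network. Under latency-only information it can be exponential in $b$, already for $p=1$.
3. **A characterization (§5).** A network is cut-sufficient *if and only if*, on each of its minors, the latency-only Price of Anarchy is the same for affine and for polynomial costs.
4. **The effect of information (§6).** Over all cost functions, the worst case under latency-only information is finite on every network. Under perfect information, it is infinite whenever $b\ge2$. For $K$ identical, perfectly informed end-hosts and degree $p$ on a cut-sufficient network, it is exactly $1+(b-1)\frac{K+p}{K+1}$.

For the Abilene topology, the first result gives the value 5 (§7).

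## 2 Model and First Insights

### 2.1 Model

We use the model of [20]. A *network* $N=(G,D)$ consists of a connected, loopless, undirected multigraph $G=(A,L)$ with $n$ nodes and $m$ links, and a set $D$ of pairs of distinct nodes. Paths are simple and are identified with their link sets. A *route* is a path that joins a pair in $D$.

An *instance* on $N$ has finitely many end-hosts, each with a non-negative demand for every pair in $D$. Every link $\ell$ has a continuous, non-decreasing cost function $c_\ell\ge0$. A *path-flow pattern* $\mathbf F$ splits every demand over the routes of its pair. The link flow $f_\ell$ is the total traffic on $\ell$ in both directions, and $f_{\ell,(e)}$ is the part belonging to end-host $e$. The *network-operator cost* is
$$C^\#(\mathbf F)=\sum_{\ell\in L}c_\ell(f_\ell).$$
We always write $\mathbf F'$ for a second pattern with the same demands, and $f'_\ell$ for its link flows.

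For link lengths $w\in\mathbb R^L_{\ge0}$ and $X\subseteq L$, let $w(X)=\sum_{\ell\in X}w_\ell$. Let $\mathrm{dist}_w(i)$ be the distance between the nodes of a pair $i$. Let $\mathcal S(w)$ be the set of routes that are shortest for their pair.

### 2.2 Degrees of Information

- **Latency-only information (LI).** $\mathbf F$ is an *LI equilibrium* if every used route is shortest for the lengths $c_\ell(f_\ell)$.
- **Perfect information (PI).** For polynomial costs, $\mathbf F$ is a *PI equilibrium* if every route used by an end-host $e$ is shortest for the lengths $c_\ell(f_\ell)+f_{\ell,(e)}\,c'_\ell(f_\ell)$.

In [20], $f_{\ell,(e)}$ also counts traffic that $e$ receives. Our general upper bound (Theorem 3) uses only $0\le f_{\ell,(e)}\le f_\ell$, so it covers that convention too. In §6, receivers send nothing.

### 2.3 Price of Anarchy

For a class $\mathcal C$ of cost functions, let $\mathit{PoA}^{\#0}(N,\mathcal C)$ be the supremum of $C^\#(\mathbf F)/C^\#(\mathbf F')$. The supremum ranges over all instances on $N$ with costs in $\mathcal C$, all LI equilibria $\mathbf F$, and all $\mathbf F'$, with $0/0=1$. Define $\mathit{PoA}^{\#+}(N,\mathcal C)$ in the same way for PI equilibria.

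Let $\mathcal C_p$ be the class of polynomials of degree at most $p\ge 1$ with non-negative coefficients, and let $\mathcal C_\infty=\bigcup_p\mathcal C_p$. A class is *scalable* if it contains the zero function and all functions $x\mapsto\varphi(x/u)$, $u>0$, for some $\varphi$ with $\varphi(0)=0<\varphi(1)$. The linear functions, each $\mathcal C_p$, $\mathcal C_\infty$, and the class of all cost functions are scalable.

### 2.4 Bonds

For $\emptyset\ne S\subsetneq A$, let $\delta(S)$ be the set of links with exactly one end in $S$. This cut is a *bond* if both $S$ and $A\setminus S$ induce connected subgraphs. A bond is *separating* if it separates some pair in $D$. Let $b=b(N)$ be the largest size of a separating bond, with $b=1$ if $D=\emptyset$. Both sides of a bond contain spanning trees, so
$$b\le m-n+2. \tag{1}$$

**Lemma 1.** *For every network $N$ and every scalable class $\mathcal C$, we have $\mathit{PoA}^{\#0}(N,\mathcal C)\ge b$.*

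*Proof.* Let $B$ be a bond of size $b$ that separates the pair $i$. Since both sides are connected, each $\ell\in B$ lies on a route $P_\ell$ for $i$ that meets $B$ only in $\ell$. Fix $\ell_0\in B$. Give $\ell_0$ the cost $\varphi(x)$, the other links of $B$ the cost $\varphi(x/\varepsilon)$, and all remaining links the cost zero.

Send one unit over $P_{\ell_0}$ and $\varepsilon$ over each other $P_\ell$. This is an LI equilibrium of cost $b\varphi(1)$. Sending everything over $P_{\ell_0}$ costs $\varphi(1+(b-1)\varepsilon)$. Let $\varepsilon\to0$. ∎

## 3 The Benefits of Cut-Sufficiency

Link capacities and pair demands satisfy the *cut condition* if every cut has at least as much capacity as the demand that it separates. A network is *cut-sufficient* if, for all non-negative capacities and demands, the cut condition implies that the demands can be routed fractionally within the capacities. Classical theorems establish this property in each of the following cases (see [6] and [21, Chapters 70–74]):

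- $G$ is arbitrary, and there are two nodes such that every pair in $D$ contains one of them [12].
- $G$ is planar, and all nodes occurring in $D$ lie on one face [15]. This includes every outerplanar graph with all pairs.
- $G$ remains planar when the pairs in $D$ are added as edges [22].

In this section, we prove the following theorem.

**Theorem 1.** *If $N$ is cut-sufficient, then $\mathit{PoA}^{\#0}(N,\mathcal C)=b(N)$ for every scalable class $\mathcal C$.*

### 3.1 Bond Packings

A length vector $w\ge0$ is *packable* if there are weights $y_B\ge0$ on the separating bonds such that
$$\sum_{B\ni\ell}y_B\le w_\ell\quad(\ell\in L),\qquad\sum_{B\text{ separates }i}y_B\ge\mathrm{dist}_w(i)\quad(i\in D). \tag{2}$$
The following duality is standard. Appendix A.1 recalls the proof.

**Lemma 2.** *$N$ is cut-sufficient if and only if every $w\ge0$ is packable.*

### 3.2 LI Equilibrium

**Lemma 3.** *On any network, let $w$ be packable and let $\mathbf F$ use only routes in $\mathcal S(w)$. Let $U=\{\ell:f'_\ell<f_\ell\}$. Then*
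$$w(U)\le(b-1)\,w(L\setminus U).$$
*If moreover $w_\ell=c_\ell(f_\ell)$ for all $\ell$, then $C^\#(\mathbf F)\le b\,C^\#(\mathbf F')$.*

*Proof.* Let $y$ satisfy (2). A route $P$ that $\mathbf F$ uses for the pair $i$ satisfies
$$\mathrm{dist}_w(i)=w(P)\ge\sum_By_B|P\cap B|\ge\sum_{B\text{ separates }i}y_B\ge\mathrm{dist}_w(i),$$
so equality holds throughout. This has two consequences.

First, $w_\ell=\sum_{B\ni\ell}y_B$ on every link with $f_\ell>0$, and hence on every link of $U$.

Second, if $y_B>0$, then $P$ crosses $B$ once if $B$ separates $i$, and otherwise not at all. Thus $f(B)$ equals the demand separated by $B$, which is at most $f'(B)$. It follows that $B\not\subseteq U$, so $|B\cap U|\le(b-1)|B\setminus U|$.

Combining the two,
$$w(U)=\sum_By_B|B\cap U|\le(b-1)\sum_By_B|B\setminus U|\le(b-1)\,w(L\setminus U).$$
If $w_\ell=c_\ell(f_\ell)$, monotonicity gives $w(L\setminus U)\le C^\#(\mathbf F')$. Hence $C^\#(\mathbf F)=w(L)\le b\,C^\#(\mathbf F')$. ∎

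Theorem 1 follows from Lemmas 1–3.

## 4 The Cost in General Networks

Without cut-sufficiency, high link costs can propagate. A small flow can drive the links of its own route up to the latency of an alternative path. The newly expensive links then form the alternative of a still smaller flow. The following definition captures this process.

A set $Z\subseteq L$ is a *seed* for a family of routes if the family contains routes $P_1,\dots,P_k$, $k\ge0$, with the following two properties, where $L_j=Z\cup P_1\cup\dots\cup P_j$:

- the ends of each $P_j$ are joined by a path $Q_j\subseteq L_{j-1}$;
- $L_k=L$.

By dropping routes, we may always assume $P_j\not\subseteq L_{j-1}$. The *cascade number* of $N$ is
$$\kappa(N)=\max\Big\{\frac{w(L)}{w(Z)}\;:\;w\ge0,\ Z\text{ is a seed for }\mathcal S(w)\Big\}.$$

To see that it is well defined, note that $w(P_j)\le w(Q_j)$ implies $w(L_j)\le2w(L_{j-1})$. Each step also raises the dimension of the cycle space, because $P_j\triangle Q_j$ contains a new link. Therefore
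$$\kappa(N)\le2^{m-n+1}. \tag{3}$$
There are finitely many choices of $Z,P_1,\dots,P_k$, and for each of them the admissible $w$ with $w(L)=1$ form a compact set. So the maximum is attained.

We prove two theorems in this section.

**Theorem 2.** *For every network $N$,*
$$\mathit{PoA}^{\#0}(N,\mathcal C_1)=\kappa(N)\qquad\text{and}\qquad\mathit{PoA}^{\#0}(N,\mathcal C_p)\le\kappa(N)^p.$$

**Theorem 3.** *For every network $N$ and every $p\ge1$,*
$$b\le\mathit{PoA}^{\#0}(N,\mathcal C_p)\le(2b)^{2bp},\qquad b\le\mathit{PoA}^{\#+}(N,\mathcal C_p)\le\big(2(p+1)b\big)^{2bp}.$$
*Hence, for fixed $p$, either Price of Anarchy is bounded on a family of networks if and only if $b$ is bounded. There are networks with arbitrarily large $b$ and $\mathit{PoA}^{\#0}(N,\mathcal C_1)\ge2^{(b-1)/6}$.*

### 4.1 From Flows to Seeds

**Lemma 4.** *Let the costs lie in $\mathcal C_p$, let $\mathbf F$ be any pattern, and let $w_\ell=c_\ell(f_\ell)$. If $w(L)\le R\,w(Z)$ for every seed $Z$ for the routes used by $\mathbf F$, then $C^\#(\mathbf F)\le R^p\,C^\#(\mathbf F')$.*

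*Proof.* Consider a pair $i$ with total demand $d_i>0$, and let $F_P$ and $F'_P$ be the total flows on a route $P$. Give each couple $(P,Q)$ of routes for $i$ the mass $F_PF'_Q/d_i$. Over all pairs, the couples with $\ell\in P$ have total mass $f_\ell$, and those with $\ell\in Q$ have total mass $f'_\ell$.

Give every couple of positive mass an independent exponential clock whose rate is that mass. List the couples as $(P_1,Q_1),(P_2,Q_2),\dots$ in the order in which their clocks ring. Put $\ell$ into $Z$ if it occurs in no couple, or if the first couple $(P_j,Q_j)$ in which it occurs has $\ell\in Q_j$.

Every link outside $Z$ lies on some $P_j$, and every link of $Q_j\setminus Z$ lies on some $P_h$ with $h<j$. So $Z$ is always a seed.

Let $t_\ell=\min\{1,f'_\ell/f_\ell\}$, with $t_\ell=1$ if $f_\ell=0$. The couples in which $\ell$ occurs have total mass at least $f_\ell$, and each rings first among them with probability proportional to its mass. Thus $\Pr[\ell\in Z]\le t_\ell$. Costs in $\mathcal C_p$ satisfy $c_\ell(f'_\ell)\ge t_\ell^pw_\ell$. Taking expectations and applying Hölder's inequality gives
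$$w(L)\le R\sum_\ell w_\ell t_\ell\le R\,w(L)^{1-1/p}\,C^\#(\mathbf F')^{1/p}.$$
Since $w(L)=C^\#(\mathbf F)$, the claim follows. ∎

An LI equilibrium uses only routes in $\mathcal S(w)$. Lemma 4 with $R=\kappa(N)$ therefore proves the upper bounds of Theorem 2.

### 4.2 From Seeds to Flows

Let $Z$ be a seed for $\mathcal S(w)$, with paths $P_j$ and $Q_j$, and let $0<\varepsilon<1$. Let $\mathbf F$ send $\varepsilon^j$ over $P_j$, and let $\mathbf F'$ send $\varepsilon^j$ over $Q_j$, for $j=1,\dots,k$. Set $c_\ell(x)=w_\ell$ on $Z$ and $c_\ell(x)=w_\ell x/f_\ell$ elsewhere. Then $\mathbf F$ is an LI equilibrium with link costs $w$.

A link in $L_j\setminus L_{j-1}$ lies on $P_j$ but on none of $Q_1,\dots,Q_j$. It thus has $f_\ell\ge\varepsilon^j$ and $f'_\ell\le k\varepsilon^{j+1}$. Consequently,
$$C^\#(\mathbf F)=w(L),\qquad C^\#(\mathbf F')\le w(Z)+k\varepsilon\,w(L).$$
Letting $\varepsilon\to0$ completes the proof of Theorem 2. Applying Lemma 3 to the same instances also shows that
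$$w(L)\le b\,w(Z)\quad\text{if $w$ is packable and $Z$ is a seed for }\mathcal S(w). \tag{4}$$

### 4.3 Bonds Limit Cascades

Call a route *$\sigma$-short* if each of its subpaths is at most $\sigma$ times as long as the distance between the ends of that subpath. The next lemma is proven in Appendix A.2. The idea is that a cascade with $k$ successive generations creates a bond with at least $k$ links.

**Lemma 5.** *Let $w\ge0$ and $\sigma\ge1$. If $Z$ is a seed for a family of $\sigma$-short routes, then $w(L)\le(2\sigma b)^{2b}\,w(Z)$.*

Let $w_\ell=c_\ell(f_\ell)$ at an equilibrium. Under LI, all used routes are 1-short. Under PI, each used route is shortest for lengths between $w$ and $(p+1)w$, since $xc'(x)\le p\,c(x)$ on $\mathcal C_p$. Its subpaths are shortest for the same lengths, so the route is $(p+1)$-short for $w$.

Lemmas 4 and 5 now give both upper bounds of Theorem 3. The lower bounds follow from Lemma 1 and from Theorem 5(a) below. The exponential family is constructed in Appendix A.3.

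## 5 The Necessity of Cut-Sufficiency

Theorem 1 shows that cut-sufficiency makes the worst case independent of the cost functions. We now prove a converse for networks together with their minors.

A *minor* of $N$ arises by zero or more of the following operations:

- deleting a pair from $D$;
- deleting a link, provided that $G$ stays connected;
- contracting a link, and discarding loops and pairs whose nodes have merged.

**Theorem 4.** *For a network $N$, the following are equivalent.*

1. *$N$ is cut-sufficient.*
2. *$\mathit{PoA}^{\#0}(N',\mathcal C)=b(N')$ for every minor $N'$ of $N$ and every scalable class $\mathcal C$.*
3. *$\mathit{PoA}^{\#0}(N',\mathcal C_1)=\mathit{PoA}^{\#0}(N',\mathcal C_\infty)$ for every minor $N'$ of $N$.*

Minors inherit cut-sufficiency, because the three operations correspond to zero demand, zero capacity, and sufficiently large capacity. So (1) implies (2) by Theorem 1, and (2) clearly implies (3). The next two subsections show that (3) implies (1).

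### 5.1 Extreme and Rigid Lengths

For $w\ge0$, define the pointed polyhedral cone
$$\Gamma(w)=\{v\ge0:\ v(P)\le v(Q)\text{ for all }P\in\mathcal S(w)\text{ and all paths }Q\text{ with the same ends}\}.$$
Equivalently, $v\in\Gamma(w)$ if $v\ge0$ and $\mathcal S(v)\supseteq\mathcal S(w)$. Call $v\ne0$ *extreme* if it lies on an extreme ray of some $\Gamma(w)$. Every $w$ is a sum of vectors on extreme rays of its own cone. This already gives a guarantee that depends only on the network.

**Proposition 1.** *For every network $N$, the value $\mathit{PoA}^{\#0}(N,\mathcal C)$ is finite, even if $\mathcal C$ contains all cost functions.*

*Proof.* There are finitely many cones $\Gamma(w)$. Hence there is an $R$ such that, for every extreme $v$, the sum $v(L)$ is at most $R$ times the smallest positive entry of $v$.

Let $\mathbf F$ be an LI equilibrium with link costs $w$, and let $Z=\{\ell:f'_\ell\ge f_\ell\}$. For an extreme $v\in\Gamma(w)$, the pattern $\mathbf F$ uses only $v$-shortest routes, so $v\cdot f\le v\cdot f'$. This forces $v(Z)>0$, and thus $v(L)\le R\,v(Z)$. Summing over a decomposition of $w$ gives $w(L)\le R\,w(Z)\le R\,C^\#(\mathbf F')$. ∎

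Let $\chi_P$ be the incidence vector of a path $P$. A strictly positive $v$ is *rigid* if the hyperplane $v^\perp$ is spanned by the vectors $\chi_P-\chi_Q$, where $P,Q\in\mathcal S(v)$ have the same ends.

Every strictly positive extreme $v$ is rigid. Indeed, the constraints of its cone that are tight at $v$ have rank $m-1$. None of them is a sign constraint, so each reads $v(P)=v(Q)$ with $P,Q\in\mathcal S(v)$.

**Lemma 6.** *If $v$ is rigid, then $\mathit{PoA}^{\#0}(N,\mathcal C_\infty)\ge v(L)/\min_\ell v_\ell\ge m$.*

*Proof.* Let $\ell_0$ minimize $v_\ell$, and choose $z\in v^\perp$ with $z_\ell=-1$ for all $\ell\ne\ell_0$. Let $\mathbf F$ send one unit over each route in $\mathcal S(v)$. By rigidity, for small $\varepsilon>0$ we can shift flow among these routes to obtain a pattern $\mathbf F'$ with $f'=f+\varepsilon z$. Then $0\le f'_\ell<f_\ell$ for $\ell\neq\ell_0$.

Set $c_{\ell_0}(x)=v_{\ell_0}$, and $c_\ell(x)=v_\ell(x/f_\ell)^p$ otherwise. For every $p$, the pattern $\mathbf F$ is an LI equilibrium of cost $v(L)$. As $p\to\infty$, the cost of $\mathbf F'$ tends to $v_{\ell_0}$. ∎

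### 5.2 Minimal Obstructions

A network that is not cut-sufficient has a minor that is not cut-sufficient while all of its own proper minors are. Let $N$ be such a minimal network. Write $\rho=\mathit{PoA}^{\#0}(N,\mathcal C_\infty)$ and $\kappa=\kappa(N)$. By Theorem 2, it suffices to show $\kappa\ne\rho$. Networks with at most two nodes are cut-sufficient, so $n\ge3$, and (1) gives $b<m$.

**Step 1: Every unpackable vector is strictly positive.** Suppose $w_\ell=0$. Contracting $\ell$ preserves all distances, and any discarded pair has distance zero. The contracted network has a packing, and its separating bonds are separating bonds of $N$. So $w$ is packable.

**Step 2: $\rho\ge m$.** By Lemma 2, some $w$ is unpackable. Write it as a sum of extreme vectors in $\Gamma(w)$. The distance of each pair is additive on $\Gamma(w)$, so packings of the summands would add up to a packing of $w$. Hence some summand is unpackable. By Step 1 it is strictly positive and therefore rigid, and Lemma 6 applies.

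**Step 3: If $\kappa=\rho$, some unpackable vector has a seed of one link.** Let $w$ and $Z$ attain $\kappa$, and write $w$ as a sum of extreme vectors $v\in\Gamma(w)$. For each of them, $Z$ is a seed for $\mathcal S(v)\supseteq\mathcal S(w)$, so $v(L)\le\kappa\,v(Z)$. These inequalities sum to an equality, so each is an equality.

Fix one summand $v$. Since $\kappa=\rho\ge m>b$, inequality (4) shows that $v$ is unpackable. It is therefore rigid, and Lemma 6 gives
$$\frac{v(L)}{v(Z)}=\kappa=\rho\ge\frac{v(L)}{\min_\ell v_\ell}.$$
As $v$ is strictly positive, $Z$ consists of a single link $\ell^*$.

**Step 4: No unpackable vector has such a seed.** Since $m\ge2$, the sequence that witnesses the seed is non-empty, and $Q_1=\{\ell^*\}$. So the ends of $\ell^*$ form a pair $i\in D$. The route $P_1$ joins this pair, avoids $\ell^*$, and satisfies $v(P_1)\le v_{\ell^*}$. Deleting $\ell^*$ thus keeps $G$ connected and preserves all distances.

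By minimality, $v$ has a packing $y$ in the network without $\ell^*$. Regard each bond of this packing as the bond of $G$ with the same two sides. It contains $\ell^*$ exactly if it separates $i$, and in that case it also meets $P_1$. Hence
$$\sum_{B\ni\ell^*}y_B\le v(P_1)\le v_{\ell^*}.$$
So $y$ is a packing of $v$ in $N$, a contradiction. This proves Theorem 4. ∎

### 5.3 An Unbounded Gap

Outside the cut-sufficient networks, the dependence on the cost functions can be arbitrarily strong. The following example is verified in Appendix A.4. It also shows that the degree cannot be removed from the LI bound in Theorem 3.

**Proposition 2.** *There are subdivisions of $K_{3,3}$ with arbitrarily many links $m$ such that, with all pairs in $D$,*
$$b\le5,\qquad\mathit{PoA}^{\#0}(N,\mathcal C_1)\le16,\qquad\mathit{PoA}^{\#0}(N,\mathcal C_\infty)\ge m.$$

## 6 The Drawbacks of Perfect Information

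By Proposition 1, the topology alone limits the operators' loss under LI. We now show that perfect information removes this protection. Call an instance *$K$-symmetric* if it has $K$ end-hosts with identical demands.

**Theorem 5.** *Let $N$ be a network, and let $K,p\ge1$.*

*(a) Over $K$-symmetric instances with costs in $\mathcal C_p$, the worst-case Price of Anarchy to network operators under PI is at least*
$$1+(b-1)\,\frac{K+p}{K+1},$$
*with equality if $N$ is cut-sufficient. In particular, $\mathit{PoA}^{\#+}(N,\mathcal C_\infty)=\infty$ whenever $b\ge2$.*

*(b) If $b\ge2$ and $p\ge2$, one of these instances has a PI equilibrium that costs the operators more than every LI equilibrium.*

*(c) On the ring with four nodes and all pairs, without symmetry, $\mathit{PoA}^{\#+}(N,\mathcal C_p)\ge\frac13(3/2)^p$ for $p\ge2$.*

The condition $b\ge2$ holds as soon as some pair has two routes. In that case, one of them contains a link that is not a bridge. Extend that route to a spanning tree. The fundamental bond of the link then separates the pair and has at least two links.

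Part (b) says that the Value of Information to operators, in the sense of [20], can be negative on every such network. This includes parallel links, so the benefit found there in [20] depends on the cost functions considered.

### 6.1 Upper Bound

Let $N$ be cut-sufficient, and let $\mathbf F$ be a PI equilibrium of a $K$-symmetric instance. Write $w_\ell=c_\ell(f_\ell)$ and $r_\ell=c'_\ell(f_\ell)$.

We first recall a standard symmetry argument [8, 16]. Let $x$ and $\bar x$ be the link flows of two end-hosts. Each could use the flow of the other, so $\sum_\ell(w_\ell+r_\ell x_\ell)(\bar x_\ell-x_\ell)\ge0$, and likewise with the roles exchanged. Adding both inequalities gives $\sum_\ell r_\ell(x_\ell-\bar x_\ell)^2\le0$. Thus all end-hosts perceive the same lengths $\tilde w_\ell=w_\ell+r_\ell f_\ell/K$.

Let $U=\{\ell:f'_\ell<f_\ell\}$. On $U$, the saving $c_\ell(f_\ell)-c_\ell(f'_\ell)$ is at most $w_\ell$ and, by convexity, at most $r_\ell f_\ell$. It is therefore at most $\frac K{K+1}\tilde w_\ell$. Outside $U$ there is no saving, and $\tilde w_\ell\le\frac{K+p}K\,c_\ell(f'_\ell)$. Lemma 3, applied to $\tilde w$, yields
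$$C^\#(\mathbf F)-C^\#(\mathbf F')\le\frac K{K+1}(b-1)\,\tilde w(L\setminus U)\le(b-1)\frac{K+p}{K+1}\,C^\#(\mathbf F').$$

### 6.2 Lower Bounds

Take the bond and the flow from Lemma 1, and let the $K$ end-hosts share the flow equally. Let $\gamma=\frac{K+p}{K+1}$. Give $\ell_0$ the cost $x^p$, the other links of the bond the cost $\gamma x/\varepsilon$, and all remaining links the cost zero.

Every link of the bond has perceived length $1+p/K$. So the flow is a PI equilibrium, and its cost is $1+(b-1)\gamma$. Sending everything over $P_{\ell_0}$ costs $\lambda=(1+(b-1)\varepsilon)^p$, which tends to 1 as $\varepsilon\to0$. This completes (a).

In any LI equilibrium of the same instance, $P_{\ell_0}$ has latency at most $\lambda$. Hence every link of the bond costs at most $\lambda$, and the operator cost is at most $b\lambda$. For $p\ge2$ we have $\gamma>1$, and (b) follows for small $\varepsilon$.

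For (c), give all four links the cost $x^p$, and let $\theta=\frac12+\frac1p$. For each link, one end-host has demand $d=\frac23(1+\frac1p)$ between its ends. It sends $\theta$ directly and $(1-\theta)/3$ around the ring. Every link then carries one unit. Both routes of an end-host have perceived length
$$1+p\theta=3+p(1-\theta),$$
so this is a PI equilibrium of cost 4. Direct routing costs $4d^p$, and $d^{-p}\ge\frac13(3/2)^p$. ∎

## 7 Case Study: Abilene Network

The Abilene backbone has 11 nodes and 14 links. It consists of a northern path (Seattle, Denver, Kansas City, Indianapolis, Chicago, New York) and a southern path (Sunnyvale, Los Angeles, Houston, Atlanta, Washington). Five links join the two paths: Seattle–Sunnyvale, Denver–Sunnyvale, Kansas City–Houston, Indianapolis–Atlanta, and New York–Washington.

The graph is outerplanar, and hence cut-sufficient with all pairs. The five joining links form a bond, and (1) shows that no bond is larger. The same reasoning applies to the rungs of a ladder. Theorems 1 and 5 give the values in Table 1.

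| Topology | LI, any scalable class | PI, $K$-symmetric, $\mathcal C_p$ |
|---|---|---|
| Ring | $2$ | $1+\frac{K+p}{K+1}$ |
| $m$ parallel links | $m$ | $1+(m-1)\frac{K+p}{K+1}$ |
| Ladder with $H$ rungs | $H$ | $1+(H-1)\frac{K+p}{K+1}$ |
| Abilene | $5$ | $1+4\,\frac{K+p}{K+1}$ |

**Table 1.** Exact worst-case Price of Anarchy to network operators, with all pairs in $D$.

The simulation in [20] finds a loss below 4 percent on Abilene, for one traffic matrix and the same queueing term on all links. The value 5 covers all traffic matrices and all cost functions under LI. The instances of Lemma 1 approach it by using links of very unequal capacity.

## 8 Related Work

The operator cost and its comparison under LI and PI are due to Scherrer, Perrig and Schmid [20]. They obtain a bound of 2 for their parallel-link instances. For their ladder instances, they obtain the value 1 under LI and a bound of $1+2p/3$ under PI. These results fix the form of the costs and the demands. We are not aware of earlier results on this objective for general networks. Qiu et al. [17] observed empirically that selfish routing can combine near-optimal latency with heavily loaded links.

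For total latency, the worst case over all networks is determined by the cost class [18]. Topology matters in refined settings, for example with bounded free-flow latency ratios [3] or for approximate equilibria [7].

The closest technique comes from work on Braess's paradox and maximum latency. Lin, Roughgarden, Tardos and Walkover [14] prove bounds for directed networks that are independent of the cost functions, as Proposition 1 is. They also show that the maximum-latency Price of Anarchy can be exponential with two commodities. The observation that a cut crossed only once by the equilibrium contains a link that the comparison flow does not relieve comes from this line of work on a single commodity. Lemma 3 combines it with cut packings. For one pair in a directed graph, the analogue of $b$ is the parallel width studied by Deligkas and Meir [9].

PI equilibria are the equilibria of atomic splittable routing [8, 16]. For total latency with one origin-destination pair, they are no worse than LI equilibria on parallel links [11] and on series-parallel networks [4]. Theorem 5(b) shows that this fails for operators. Roughgarden and Schoppmann [19] determined the worst case for total latency in general, and the example in Theorem 5(c) is in the spirit of their lower bounds.

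Cut-sufficiency is surveyed by Schrijver [21]. Chakrabarti, Fleischer and Weibel [6] characterize it by excluded minors for series-parallel graphs, and they also use the duality of Lemma 2 with complementary slackness. Three further tools are borrowed. Exponential clocks are a known rounding device [5]. Seeds are a link-based relative of geodesic hull sets [10]. Proving rigidity through opposite links of isometric cycles goes back to Avis [1].

## 9 Conclusion

In undirected networks, the worst-case cost of selfish routing to operators is controlled by the largest separating bond. Under latency-only information, it equals the size of that bond on all cut-sufficient networks. These are exactly the networks on whose minors the class of cost functions is irrelevant. For polynomials of a fixed degree, small bonds are necessary and sufficient for a bounded loss under both degrees of information.

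Three questions remain open. First, for affine costs under LI, the worst case lies between $2^{\Omega(b)}$ and $2^{O(b\log b)}$, and we have not closed this gap. Second, we do not know whether the PI bound is polynomial in $b$ on cut-sufficient networks when the degree is fixed and the end-hosts differ. Third, our bond bounds assume that all paths are available, and it would be useful to know which routing policies preserve them.

## A Proofs

### A.1 Bond Packings: Proof of Lemma 2

For demands $d$, write $d(B)$ for the total demand separated by $B$.

Suppose that $w$ is unpackable. By Farkas' lemma applied to (2), there are capacities $u\ge0$ and demands $d\ge0$ with $u(B)\ge d(B)$ for all separating bonds and
$$u\cdot w<\sum_id_i\,\mathrm{dist}_w(i). \tag{5}$$
Every cut is a disjoint union of bonds, and by parity a pair separated by the cut is separated by one of these bonds. So the cut condition holds. Any routing of $d$ has link flows with $f\cdot w\ge\sum_id_i\,\mathrm{dist}_w(i)$, so by (5) it cannot satisfy $f\le u$. Thus $N$ is not cut-sufficient.

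Conversely, suppose that every $w$ is packable and that $d$ cannot be routed within $u$. By Farkas' lemma, some $w\ge0$ satisfies (5). A packing $y$ of $w$ gives
$$\sum_By_B\,u(B)\le u\cdot w<\sum_By_B\,d(B).$$
So some bond violates the cut condition. ∎

### A.2 General Networks: Proof of Lemma 5

We use the following *extension principle*. In a connected graph, two disjoint non-empty node sets that each induce a connected subgraph can be grown, one adjacent node at a time, into the two sides of a bond. This bond contains every link between the two original sets.

**Step 1: A bond that meets a route has at most $2b$ links.** Let the bond $B=\delta(S)$ meet a route $P$ from $s$ to $t$. If $B$ separates $s$ from $t$, then $|B|\le b$. Otherwise, assume $s,t\in S$.

The part of $P$ before it first leaves $S$ and the part after it last enters $S$ are disjoint. Each has a link to $A\setminus S$. Extend the two parts within $G[S]$ to a partition of $S$ into connected sets $S_1$ and $S_2$. One of these, say $S_1$, is incident to at least half of $B$. The set $S_2\cup(A\setminus S)$ is connected, so $\delta(S_1)$ is a bond that separates $s$ from $t$. Hence $|B|/2\le b$.

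**Step 2: Ears.** We add the routes $P_1,\dots,P_k$ to $Z$ in small pieces. Let $L'$ be the current link set. *Components* are those of the graph $(A,L')$, including isolated nodes.

Let $P_j$ be the first route not contained in $L'$. Its ends lie in one component. Choose an inclusion-minimal subpath of $P_j$ that is not contained in $L'$ and has both ends in one component. Call this component $X$, and call the two ends $s_E\ne t_E$.

Let $\ell_1,\dots,\ell_{q+1}$, with $q\ge0$, be the links of the subpath outside $L'$, in order from $s_E$. By minimality, the subpath starts with $\ell_1$ and ends with $\ell_{q+1}$. Between $\ell_h$ and $\ell_{h+1}$, it stays in one component $Y_h$. Again by minimality, $X,Y_1,\dots,Y_q$ are distinct.

We call $E=\{\ell_1,\dots,\ell_{q+1}\}$ an *ear* and $\ell_{q+1}$ its *closing link*. We add $E$ to $L'$ and repeat. The resulting ears partition $L\setminus Z$.

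Along the way we maintain a forest $T$ with the same components as $L'$. It starts as a maximal forest in $Z$ and receives all links of each ear except the closing link. In the end, $T$ is a spanning tree of $G$. Let $Q_E$ be the $T$-path from $s_E$ to $t_E$, which exists before $E$ is added. Since the routes are $\sigma$-short,
$$w(E)\le\sigma\,w(Q_E). \tag{6}$$

**Step 3: Levels.** The links of $Z$ have level 1. An ear $E$ and its links have level one more than the highest level on $Q_E$. We claim that the following holds at all times:

> If the $T$-path between two nodes $x,y$ of a component contains a link of level $r$, then this component has a bond with at least $r$ links that separates $x$ from $y$.

Initially $r=1$, and the claim follows from the extension principle. Now add an ear $E$. Let $W$ be the $T$-path between two nodes $x,y$ of the merged component, and let $\ell\in W$ have level $r$.

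*Case 1: $\ell$ lies in an old component $Y$.* Since $Y$ is spanned by a subtree of $T$, the path $W$ meets $Y$ in a single subpath, say from $x'$ to $y'$. By induction, $Y$ has a bond with at least $r$ links that separates $x'$ from $y'$. Add the nodes of $W$ before $x'$ to the side of $x'$, and the nodes after $y'$ to the side of $y'$. Then apply the extension principle in the merged component.

*Case 2: $\ell=\ell_h$ with $h\le q$.* Up to exchanging $x$ and $y$, we have $x\in X\cup Y_1\cup\dots\cup Y_{h-1}$ and $y\in Y_h\cup\dots\cup Y_q$. The path $Q_E$ contains a link of level $r-1$. By induction, $X$ has a bond with at least $r-1$ links and with sides $S\ni s_E$ and $S'\ni t_E$.

- If $x\notin S'$, use the sides $S\cup Y_1\cup\dots\cup Y_{h-1}$ and $S'\cup Y_h\cup\dots\cup Y_q$. The bond gains the link $\ell_h$.
- If $x\in S'$, use the sides $S\cup Y_1\cup\dots\cup Y_q$ and $S'$. The bond gains the closing link.

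In both cases, the two sides are connected and separate $x$ from $y$. This proves the claim.

The last partition can be formed for every ear, also when $q=0$. By the extension principle, the closing link of an ear of level $r$ thus lies in a bond of $G$ with at least $r$ links. The closing link lies on a route, so Step 1 shows that all levels are at most $2b$.

**Step 4: Summation.** The $T$-path between the ends of the closing link of $E$ contains $Q_E$. So if $\ell\in Q_E$, the closing link of $E$ lies in the fundamental bond of $\ell$ with respect to the final tree $T$. This bond also contains $\ell$. By Step 1, each link therefore lies on $Q_E$ for at most $2b-1$ ears.

Let $W_r$ be the total length of the links of level at most $r$. For an ear of level $r+1$, the path $Q_E$ uses only such links. Summing (6) over these ears gives
$$W_{r+1}\le W_r+\sigma(2b-1)W_r\le2\sigma b\,W_r.$$
Since $W_1=w(Z)$ and $W_{2b}=w(L)$, the lemma follows. ∎

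### A.3 General Networks: An Exponential Family

To *span* two nodes at distance $\Delta$, add their pair to $D$, and add a new node joined to both by links of length $\Delta/2$. This changes no existing distance, and the new two-link route is shortest.

Start with a single link of length 1 between nodes $s_0$ and $t_0$. Given $s_r$ and $t_r$ at distance $2^r$, span them four times. The four new nodes $x_1,\dots,x_4$ have pairwise distance $2^r$. Span $x_1,x_2$ by a node $s_{r+1}$, and span $x_3,x_4$ by a node $t_{r+1}$. The distance between $s_{r+1}$ and $t_{r+1}$ is
$$2^{r-1}+2^r+2^{r-1}=2^{r+1}.$$

After $R$ rounds, $m=12R+1$ and $n=6R+2$, so (1) gives $b\le6R+1$. The initial link is a seed for the shortest routes, and the total length is $1+6(2^R-1)\ge2^R$. By Theorem 2,
$$\mathit{PoA}^{\#0}(N,\mathcal C_1)\ge2^R\ge2^{(b-1)/6}.$$
The upper bound of Theorem 3 forces $b\to\infty$ as $R\to\infty$. ∎

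### A.4 Subdivided $K_{3,3}$: Proof of Proposition 2

Let $M\ge1$. Join each of the nodes $s_1,s_2,s_3$ to each of $t_1,t_2,t_3$. The path from $s_i$ to $t_j$, called *arc $ij$*, has $M$ links, except that arc 12 has $M+2$ links. Number the links of each arc starting from $s_i$. We have $m-n+1=4$, so (1) and (3) give $b\le5$ and $\kappa\le16$. By Theorem 2 and Lemma 6, it remains to show that the all-ones length vector is rigid.

Every cycle made of four arcs has even length, and no path outside the cycle shortens a distance along it:

- An excursion between $s_i$ and $s_{i'}$, or between $t_j$ and $t_{j'}$, has length at least $2M$, which is their distance on the cycle.
- An excursion between $s_i$ and $t_j$ has length at least $3M\ge M+2$.

So both halves of the cycle between two antipodal nodes are shortest routes.

Let $z$ be orthogonal to all differences of shortest routes with the same ends. On such a cycle $C$, every half then has $z$-sum $z(C)/2$. Comparing two halves that are shifted by one link shows that opposite links of $C$ have equal $z$-values.

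If a cycle avoids arc 12, then link $k$ of arc $ij$ is opposite to link $k$ of arc $i'j'$, where $i'\neq i$ and $j'\ne j$ are the other indices of the cycle. Consecutive arcs in the sequence
$$11,\ 23,\ 32,\ 21,\ 13,\ 31,\ 22,\ 33$$
are opposite in such a cycle. So link $k$ has the same value $\eta_k$ on all eight of these arcs.

The cycle through $s_1,t_1,s_2,t_2$ has length $4M+2$. On it, link $k$ of arc 11 is opposite to link $k+1$ of arc 22 for every $k<M$. Hence $\eta_1=\dots=\eta_M$. On the same cycle, every link of arc 12 is opposite to a link of another arc. So $z$ is constant, which means that the all-ones vector is rigid. ∎
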